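# ON THE SPLITTING OF NONDIFFERENTIABLE OPERATORS IN THE MAXIMUM NORM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider equations $F(x)+G(x)=0$ on the unit ball of $C(K)$, with values in $\ell_\infty(\Gamma)$ or in $L^\infty$ of a $\sigma$-finite measure. Here $G$ is Lipschitz and $F'$ has a modulus of continuity $\omega$ satisfying a weak summability condition (Dini's condition suffices). We prove that $F'$ can be made Lipschitz by moving from $F$ to $G$ a term with arbitrarily small Lipschitz constant $\epsilon$. The resulting constant depends only on $\omega$ and $\epsilon$, and not on the dimension. For $\omega(t)=t^\theta$, $0<\theta<1$, and small $\epsilon$, we find the best constant on the ball of radius $1/2$, up to factors depending on $\theta$. In infinite dimension it is of order $\epsilon^{1-1/\theta^2}$.

*Keywords and phrases:* Banach space, Newton's method, nondifferentiable operator, smoothing, martingale.

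## 1. Introduction

Let $F$ and $G$ map a closed ball $U(x_0,R)$ of a real Banach space $X$ into a real Banach space $Y$. When only $F$ is differentiable, the equation

$$F(x)+G(x)=0 \tag{1}$$

can be treated by Zincenko's iteration [14]

$$x_{j+1}=x_j-F'(x_j)^{-1}(F(x_j)+G(x_j)),\qquad j=0,1,2,\dots. \tag{2}$$

Argyros [2] analysed (2) under the conditions

$$\|F'(x+h)-F'(x)\|\le A(r,\|h\|),\qquad \|G(x+h)-G(x)\|\le B(r,\|h\|) \tag{3}$$

for $x\in U(x_0,r)$ and $\|h\|\le R-r$, with $B$ linear in its second variable. The earlier theory of Zabrejko and Nguen [13] requires

$$A(r,t)=k(r)t,\qquad B(r,t)=\epsilon(r)t. \tag{4}$$

These are conditions on the pair $(F,G)$, while (1) involves only the sum. We therefore ask whether a pair satisfying (3) can be replaced by a pair that has the same sum, satisfies (4), and has almost the same $B$. In finite dimension mollification achieves this, but with a constant $k$ that grows with the dimension. This gives nothing for operator equations, and nothing uniform for their discretizations.

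Suppose that $A(r,t)$ is bounded by a multiple of a modulus $\omega(t)$. After passing to a smaller ball, subdividing segments and rescaling, the first condition in (3) becomes

$$\|F'(x)-F'(y)\|\le\omega(\|x-y\|),\qquad x,y\in D, \tag{5}$$

where $D$ is the open unit ball. Our standing assumptions are as follows.

(a) $X=C(K)$ for a compact Hausdorff space $K$, and $Y\ne\{0\}$ is isometric to the range of a norm-one projection on some $\ell_\infty(\Gamma)$.

(b) $\omega$ is continuous, concave and non-decreasing on $[0,\infty)$, with $\omega(0)=0$, $\omega(1)=1$ and

$$\sum_{j\ge0}\omega(1/t_j)<\infty,\qquad\text{where } t_0=1,\quad t_{j+1}=2^{t_j}. \tag{6}$$

Assumption (a) allows $X=Y=\ell_\infty^n$, $\ell_\infty$, or $L^\infty(\mu)$ with $\mu$ $\sigma$-finite [1, Chapter 4]. Condition (6) holds for Hölder and Dini moduli, and for every negative power of an iterated logarithm of $1/t$.

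Real functions on Hilbert space were smoothed by Nemirovskii and Semenov [9] and by Lasry and Lions [8]. Cepedello Boiso [3] treated superreflexive spaces, and Tsar'kov [11] studied Hilbert-valued maps on $\ell_p$. Such constructions rely on smoothness of the space, whereas Wells [12] proved that $c_0$ has no bump function with Lipschitz derivative. The theorems on approximating a map together with its derivative in [6] also need smooth bumps, and give no uniform Lipschitz bound for the new derivative. Closest to our setting are the qualitative results of Hájek [5] and of Choi, Hájek and Lee [4] on compactness and weak continuity properties of uniformly smooth functions on $c_0$ and $C(K)$.

We prove that under (a) and (b) the answer is affirmative. For every $\epsilon>0$ there is an operator $F_1$ with

$$\operatorname{Lip}(F-F_1)\le\epsilon,\qquad \operatorname{Lip}F_1'\le k(\omega,\epsilon).$$

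Suppose further that $\omega(t)=t^\theta$ with $0<\theta<1$, that $K$ has $n$ points with $3\le n\le\infty$, and that $\epsilon\le1/200$. Then the best constant on $U(0,1/2)$ equals, up to factors depending only on $\theta$,

$$\epsilon^{1-1/\theta}\,\min\{\log n,\ \epsilon^{-(1+\theta)/\theta^2}\}^{(1-\theta)/(1+\theta)}. \tag{7}$$

Thus it grows like a fractional power of $\log n$ until it reaches the order $\epsilon^{1-1/\theta^2}$, and then stops growing.

The main step is a dimension-free estimate: the mean of a smooth function is almost unaffected by a bounded random perturbation that rarely touches any given coordinate. The use of small steps on shrinking sets of coordinates goes back to [12] and [5]. We then construct $F_1$ from two envelopes taken over martingales. That step adapts Pisier's renorming method [10], the double regularization of [8], and the idea of Ilmanen's insertion lemma, which Kryštof [7] proved in arbitrary normed spaces.

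## 2. Splitting Theorems

We begin with the functions used in the estimates. Put $\Omega(t)=t\omega(t)$. For an integer $q\ge1$ let $q^{(0)}=q$ and $q^{(j+1)}=2^{q^{(j)}}$. For $1\le n\le\infty$ define

$$\Lambda_n(r,q)=\begin{cases} r\sum_{j\ge0}\omega(r/q^{(j)}), & 2^q<n,\\ 2^{-q}\Omega(r), & 2^q\ge n.\end{cases} \tag{8}$$

Concavity gives $\omega(\lambda t)\le\lambda\omega(t)$ for $\lambda\ge1$. Hence

$$2^{-q}\Omega(r)\le r\omega(r/q),\qquad 2^{-q}\Omega(r)\le\Lambda_n(r,q)\le\Lambda_\infty(r,q),\qquad \Lambda_n(\lambda r,q)\le\lambda^2\Lambda_n(r,q). \tag{9}$$

By (6) and dominated convergence, $\Lambda_\infty(r,q)\to0$ as $q\to\infty$.

All random variables below take finitely many values. In Lemmas 1–3, $n$ is finite, $C$ denotes absolute constants, and products of vectors are taken coordinatewise.

Let $\mathcal G$ be the set of differentiable $g:\ell_\infty^n\to\mathbb R$ with $g(0)=0$, $g'(0)=0$ and $\|g'(x)-g'(y)\|\le\omega(\|x-y\|)$ everywhere. Such functions satisfy $\|g'(y)\|\le\omega(\|y\|)$ and $|g(y)|\le\Omega(\|y\|)$. For a random vector $V$ put

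$$\zeta(V)=\sup_{g\in\mathcal G}|\mathbb E g(V)|.$$

If $g\in\mathcal G$, then $h\mapsto g(y+h)-g(y)-g'(y)h$ also belongs to $\mathcal G$. Therefore

$$|\mathbb Eg(y+V)-g(y)|\le\omega(\|y\|)\,\|\mathbb EV\|+\zeta(V). \tag{10}$$

In particular, a martingale with constant initial value and increments of norm at most $\eta$ satisfies

$$|\mathbb Eg(M_J)-g(M_0)|\le J\,\Omega(\eta). \tag{11}$$

**Lemma 1.** *Let $q\ge1$ be an integer and $m=2^{6q}$. Let $v_1,\dots,v_m\in\ell_\infty^n$ have norm at most $r$. Suppose that for each coordinate $i$ at most $2^q$ of the numbers $v_l(i)$ are nonzero. Then*

$$\Big|\frac1m\sum_{l=1}^m g(v_l)\Big|\le Cr\,\omega(r/q),\qquad g\in\mathcal G.$$

**Proof.** We construct martingales with small increments that start at $0$ and at the $v_l$ and that, on averaging over $l$, end with nearly the same distribution.

Put $J=4q$ and $S_0=\{1,\dots,m\}$. Obtain $S_j$ from $S_{j-1}$ by keeping each element independently with probability $1/2$. For $I\subset S_0$ with $|I|\le2^q$, let $N_j=|I\cap S_j|$. Put $d_j=2N_j/N_{j-1}-1$ if $N_{j-1}>0$, and $d_j=0$ otherwise. The $d_j$ are martingale differences with $|d_j|\le1$. Define

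$$z_0=q,\qquad z_j=z_{j-1}-\min(1,z_{j-1})\,d_j,\qquad y_j(I)=1-z_j/q.$$

Then $z_j\ge0$, and $y_j(I)$ is a martingale starting at $0$ with increments bounded by $1/q$. It depends only on the fate of the elements of $I$. We claim that

$$|y_J(I)-1|\le2^{-q}\qquad\text{whenever } I\cap S_J\ne\emptyset. \tag{12}$$

This is clear if $z_J=0$. Otherwise all the $z_j$ are positive. Let $u(z)=\log z$ for $z\le1$ and $u(z)=z-1$ for $z\ge1$. This function is concave, with $u'(z)=1/\min(1,z)$, so $u(z_j)\le u(z_{j-1})-d_j$. Also

$$\sum_{j=1}^J d_j\ge\sum_{j=1}^J\log(1+d_j)=\log(2^JN_J/N_0)\ge3q\log2\ge2q.$$

Thus $u(z_J)\le-q$, which proves (12).

For $0<a<r$ let $I^\pm(i,a)=\{l:\pm v_l(i)>a\}$, and put

$$M_j(i)=\int_0^r\big[y_j(I^+(i,a))-y_j(I^-(i,a))\big]\,da. \tag{13}$$

This martingale starts at $0$ and has increments of norm at most $2r/q$. Hence $\|M_J\|\le8r$, and (11) gives

$$|\mathbb Eg(M_J)|\le J\,\Omega(2r/q). \tag{14}$$

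Let $\mathbb P_l$ be the probability conditioned on $l\in S_J$. This conditioning does not affect the other elements. Define $M^l_j$ by (13), with $y_j(I)$ replaced by $1$ whenever $l\in I$. Under $\mathbb P_l$ this is a martingale that starts at $v_l$ and has increments of norm at most $2r/q$. By (12), $\|M_J^l-M_J\|\le2^{-q}r$ when $l\in S_J$. Consequently

$$|\mathbb E_l\,g(M_J)-g(v_l)|\le J\,\Omega(2r/q)+2^{-q}r\,\omega(9r). \tag{15}$$

The measure $m^{-1}\sum_l\mathbb P_l$ has density $2^J|S_J|/m$ with respect to $\mathbb P$. This density has mean $1$ and variance at most $2^J/m=2^{-2q}$. Therefore

$$\Big|\frac1m\sum_l\mathbb E_l\,g(M_J)-\mathbb Eg(M_J)\Big|\le2^{-q}\Omega(8r). \tag{16}$$

The lemma follows from (14)–(16) and (9). ∎

**Lemma 2.** *Let $q\ge2$ be an integer. If $\|V\|\le r$ and $\mathbb P(V(i)\ne0)\le2^{-13q}$ for every $i$, then $\zeta(V)\le C\Lambda_n(r,q)$.*

**Proof.** Fix $n$ and $r$, and let $\psi(q)$ be the supremum of $\zeta(V)$ over all such $V$. Since $\mathbb P(V\neq0)\le n2^{-13q}$, we have

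$$\psi(q)\le n\,2^{-13q}\,\Omega(r). \tag{17}$$

This settles the case $2^q\ge n$.

In general, take $m=2^{6q}$ independent copies $V^1,\dots,V^m$ of $V$. Put $W(i)=1$ if at most $2^q$ of the numbers $V^l(i)$ are nonzero, and $W(i)=0$ otherwise. Lemma 1 applies to the vectors $WV^l$ for every outcome. These vectors have the same distribution, so

$$|\mathbb Eg(WV^1)|\le Cr\,\omega(r/q),\qquad g\in\mathcal G.$$

Now condition on $V^1$. The vector $WV^1-V^1$ has norm at most $r$. It is nonzero at $i$ only if at least $2^q$ of $V^2(i),\dots,V^m(i)$ are nonzero. This has probability at most

$$(m\,2^{-13q})^{2^q}\le2^{-13\cdot2^q}.$$

By (10),

$$|\mathbb Eg(WV^1)-\mathbb Eg(V^1)|\le2^{-q}\Omega(r)+\psi(2^q).$$

Hence $\psi(q)\le Cr\omega(r/q)+\psi(2^q)$. We iterate this inequality. The remainder $\psi(q^{(j)})$ tends to $0$ by (17). ∎

By (9) and (10), a vector $V$ as in Lemma 2 also satisfies

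$$|\mathbb Eg(y+V)-g(y)|\le C\Lambda_n(r,q),\qquad g\in\mathcal G,\quad \|y\|\le r. \tag{18}$$

We next pass to vectors whose coordinates have Gaussian tails.

**Lemma 3.** *Let $q\ge1$ and $L\ge0$ be integers, and let $r_0>0$. Put $r_j=2^jr_0$, $p_j=4^jq$ and $\pi_j=2^{-64p_j}$. Suppose that*

$$\|V\|\le r_L,\qquad \|\mathbb EV\|\le\pi_Lr_L,\qquad \mathbb P(|V(i)|>r_{j-1})\le\pi_j+\pi_L \tag{19}$$

*for all $i$ and $1\le j\le L$. Then*

$$\zeta(V)\le\Omega(r_0)+C\sum_{j=1}^L\Lambda_n(r_j,p_j).$$

**Proof.** We use induction on $L$. The case $L=0$ is immediate. For $L\ge1$ put

$$p=p_L,\qquad r=r_{L-1},\qquad m=2^{48p},\qquad \kappa=\pi_{L-1}/2=2^{-16p-1}.$$

Let $T$ truncate each coordinate to $[-r,r]$. Take independent copies $V^1,\dots,V^m$ of $V$, and set

$$H=T\Big(\sum_{l=1}^m(V^l-TV^l)\Big).$$

For each $i$ consider the following $L$ variables with values in $[-1,1]$: the variable $(TV)(i)/r$, and the indicators of $|V(i)|>r_{j-1}$ for $1\le j<L$. Put $W(i)=1$ if all their sample means are within $\kappa$ of their expectations, and $W(i)=0$ otherwise. Let $\widetilde V=H+W\,TV^1$, and fix $g\in\mathcal G$.

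First condition on $V^1$. The vector $\widetilde V-V^1$ has norm at most $3r$. Since $\|V^1-TV^1\|\le r$, it vanishes at $i$ unless $W(i)=0$ or $|V^l(i)|>r$ for some $l\ge2$. The conditioning shifts the expectation of each sample mean by at most $2/m\le\kappa/2$. By Chebyshev's inequality, the exceptional event has conditional probability at most

$$\frac{4L}{m\kappa^2}+2m\pi_L=(16L+2)2^{-16p}\le2^{-13p}.$$

Likewise $\mathbb P(H(i)\ne0)\le2m\pi_L\le2^{-13p}$. Thus (18) and (9) give

$$|\mathbb Eg(\widetilde V)-\mathbb Eg(V)|+|\mathbb Eg(H)|\le C\Lambda_n(r_L,p). \tag{20}$$

The vectors $H$ and $W$ are symmetric functions of the sample, so

$$\mathbb Eg(\widetilde V)=\mathbb E\,\frac1m\sum_l g(H+W\,TV^l).$$

Fix the sample, and let $V'=W\,TV^l$ with $l$ chosen uniformly. Then $\|V'\|\le r$. By the definition of $W$,

$$\|\mathbb EV'\|\le\|\mathbb E\,TV\|+\kappa r\le(4\pi_L+\kappa)r\le\pi_{L-1}r,$$

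and for $1\le j<L$,

$$\mathbb P(|V'(i)|>r_{j-1})\le\pi_j+\pi_L+\kappa\le\pi_j+\pi_{L-1}.$$

So $V'$ satisfies (19) with $L-1$ in place of $L$. By (10) and (9),

$$\Big|\frac1m\sum_l g(H+W\,TV^l)-g(H)\Big|\le\pi_{L-1}\Omega(r)+\zeta(V')\le\Lambda_n(r_L,p)+\zeta(V').$$

Averaging over the sample and using (20) completes the induction. ∎

These estimates allow us to smooth real functions. From now on $n\le\infty$ is the number of points of $K$.

**Theorem 1.** *Let $X=C(K)$ and assume (b). Let $f_0:D\to\mathbb R$ satisfy (5), with $f_0(0)=0$ and $f_0'(0)=0$. Given $0<\rho<1$, $0<\tau\le1$ and an integer $q\ge1$, put*

$$L=\lceil\log_2(1/\tau)\rceil,\qquad \Delta=\Omega(\tau)+\sum_{j=1}^L\Lambda_n(2^j\tau,4^jq). \tag{21}$$

*Then there is a Fréchet differentiable $f_1:X\to\mathbb R$ such that $\operatorname{Lip}f_1'\le Cq\Delta/\tau^2$ and*

$$|f_1-f_0|\le C\Delta,\qquad \|f_1'-f_0'\|\le C\Delta/\tau\qquad\text{on }U(0,\rho).$$

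*Here $C$ depends only on $\rho$.*

**Proof.** *Step 1: extension.* Fix $\rho<\rho'<\rho''<1$. Choose smooth functions $\varphi,\tilde\varphi$ on $\mathbb R$, with first derivatives in $[0,1]$ and bounded second derivatives, such that

$$\varphi(t)=t\ \text{ for }|t|\le\rho,\quad|\varphi|\le\rho',\qquad \tilde\varphi(t)=t\ \text{ for }|t|\le\rho',\quad|\tilde\varphi|\le\rho''.$$

They act on $C(K)$ by composition. Put $g=f_0\circ\tilde\varphi$ and $f=f_0\circ\varphi=g\circ\varphi$. Both functions are defined on all of $X$, are bounded by $1$, and are $1$-Lipschitz. Since $\min(1,t)\le\omega(t)$, their derivatives have modulus $C\omega$. On $U(0,\rho)$ we have $f=f_0$ and $f'=f_0'$.

*Step 2: a martingale inequality.* Put $Q=256q$. By a *walk* we mean a finite martingale $0=M_0,\dots,M_N$ in $X$ in which, given the past, each step is declared to be of one of two types:

(I) it equals $h$ or $-h$ with probability $1/2$ each, where $Q\|h\|^2\le\tau^2$; its cost is $Q\|h\|^2/\tau^2$;

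(II) it is a random vector $d$ with mean zero and $\|d\|\le\tau$; its cost is $\|d\|/\tau$.

Let $c(M)$ be the total cost, which is a random variable. We claim that, for a number $\delta=C\Delta$ and for every $x$ and every walk,

$$|\mathbb Ef(x+M_N)-f(x)|\le\delta\,(1+\mathbb E\,c(M)). \tag{22}$$

Suppose first that $c(M)\le2$ always. Write $M_N=M'+M''$, where $M'$ and $M''$ are the sums of the steps of types (I) and (II). Then $\|M''\|\le2\tau$, and the steps of type (I) satisfy $\sum\|h\|^2\le2\tau^2/Q$. For $s\in K$ it follows that $\mathbb EM_N(s)^2\le9\tau^2$. The exponential supermartingale obtained from $\cosh t\le e^{t^2/2}$ gives

$$\mathbb P(|M'(s)|>a)\le2\exp(-64qa^2/\tau^2). \tag{23}$$

Put $y=\mathbb E\varphi(x+M_N)$ and $V=\varphi(x+M_N)-y$. Since $|\varphi'|\le1$, we have $\|y-\varphi(x)\|\le3\tau$. Since $\mathbb EM_N=0$, Taylor's formula also gives $\|y-\varphi(x)\|\le C\tau^2$. Moreover,

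$$\mathbb EV=0,\qquad\|V\|\le2,\qquad |V(s)|\le|M'(s)|+5\tau.$$

Take $r_0=8\tau$. Then $r_L\ge2$, and $r_{j-1}\ge2^j\tau+5\tau$ for $j\ge1$. By (23), $V$ satisfies (19) at every point of $K$. If $K$ is finite, Lemma 3 and (9) yield

$$|\mathbb Eg(y+V)-g(y)|\le C\Delta. \tag{24}$$

If $K$ is infinite, choose a finite partition of unity $(\lambda_i)$ and points $s_i$ such that $\sum_i v(s_i)\lambda_i$ is as close as we wish to $v$ for each of the finitely many values $v$ of $V$. The map $\iota(a)=\sum_i a_i\lambda_i$ has norm $1$. So, after division by $C$, the function

$$a\mapsto g(y+\iota a)-g(y)-g'(y)\iota a$$

belongs to $\mathcal G$. Apply Lemma 3 to $(V(s_i))_i$, bound the result using $\Lambda_\infty$, and pass to the limit. This again gives (24).

Since $\tau^2\le\Omega(\tau)$, we conclude that $|\mathbb Ef(x+M_N)-f(x)|\le\delta$ whenever $c(M)\le2$.

For a general walk, make a cut each time the cost accumulated since the previous cut reaches $1$. Each step costs at most $1$. Hence, conditionally on its past and after padding with zero steps, each piece is a walk of cost at most $2$. There are at most $1+c(M)$ nonempty pieces. Summing the conditional estimates proves (22).

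*Step 3: two envelopes.* Taking the extrema over all walks, define

$$f_-(x)=\inf_M\mathbb E\big[f(x+M_N)+\delta c(M)\big],\qquad f_1(x)=\sup_M\mathbb E\big[f_-(x+M_N)-\delta c(M)\big].$$

The zero walk and (22) show that $f-\delta\le f_-\le f$ and $f_-\le f_1\le f+\delta$. Thus $|f_1-f|\le\delta$.

Let $d$ be a walk with one step. Following $d$ by nearly optimal walks gives

$$f_-(x)\le\mathbb Ef_-(x+d)+\delta\,\mathbb Ec(d),\qquad f_1(x)\ge\mathbb Ef_1(x+d)-\delta\,\mathbb Ec(d).$$

The first inequality is preserved under translations, averages, addition of constants and suprema. It therefore holds for $f_1$ too, and

$$|\mathbb Ef_1(x+d)-f_1(x)|\le\delta\,\mathbb Ec(d). \tag{25}$$

*Step 4: the derivative.* Put $k_0=2Q\delta/\tau^2$. For steps of type (I), (25) says that

$$|f_1(x+h)+f_1(x-h)-2f_1(x)|\le k_0\|h\|^2\qquad\text{if } Q\|h\|^2\le\tau^2. \tag{26}$$

Restrict $f_1$ to a finite-dimensional subspace. After adding a suitable quadratic form it is locally bounded and locally midpoint convex, so it is continuous. Its mollifications satisfy (26), and by polarization their second derivatives have norm at most $2k_0$. Hence the restriction has a $2k_0$-Lipschitz derivative.

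As the subspace was arbitrary, the directional derivative $f_1'(x)h$ is linear in $h$, and

$$|f_1(x+h)-f_1(x)-f_1'(x)h|\le k_0\|h\|^2.$$

Since $f_1$ is bounded, $f_1'(x)$ is a bounded functional. Thus $f_1$ is Fréchet differentiable and $\operatorname{Lip}f_1'\le2k_0$.

Finally, let $\|h\|=\tau$ and $0<\mu\le1/2$. Apply (25) to the step of type (II) that equals $h$ with probability $\mu$ and $-\mu h/(1-\mu)$ otherwise. Its mean cost is $2\mu$. Dividing by $\mu$ and letting $\mu\to0$, we get

$$|f_1(x+h)-f_1(x)-f_1'(x)h|\le2\delta.$$

The corresponding remainder for $f$ is at most $C\Omega(\tau)$, and $|f_1-f|\le\delta$. Therefore

$$\tau\|f_1'(x)-f'(x)\|\le4\delta+C\Omega(\tau)\le C\Delta.$$

This proves the theorem. ∎

Our main result follows.

**Theorem 2.** *Assume (a) and (b). For every $\epsilon>0$ there is a number $k>0$, depending only on $\omega$ and $\epsilon$, with the following property. If $F:D\to Y$ satisfies (5), then there is a Fréchet differentiable $F_1:X\to Y$ with $F_1(0)=F(0)$, $F_1'(0)=F'(0)$ and*

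$$\operatorname{Lip}F_1'\le k,\qquad \sup_{x\in D}\|F_1'(x)-F'(x)\|\le\epsilon. \tag{27}$$

*Consequently, if $\operatorname{Lip}G\le\epsilon_0$ and $G_1=G+F-F_1$, then $F+G=F_1+G_1$, and on $D$ the new pair satisfies (3) and (4) with the constants $k$ and $\epsilon_0+\epsilon$.*

**Proof.** Subtracting an affine map, we may assume that $F(0)=0$ and $F'(0)=0$. We may also assume that $Y=\ell_\infty(\Gamma)$, because the result can afterwards be composed with the projection in (a).

Choose $\rho<1$ with $\omega(1-\rho)\le\epsilon/4$, and let $C$ be the constant of Theorem 1. Choose $\tau\le1$ with $2C\omega(\tau)\le\epsilon/4$. Then choose $q$ so large that

$$\sum_{j=1}^L\Lambda_\infty(2^j\tau,4^jq)\le\Omega(\tau).$$

These choices depend only on $\omega$ and $\epsilon$, and they give $\Delta\le2\Omega(\tau)$.

Apply Theorem 1 to each coordinate of $F$. The resulting functions have uniformly bounded values and derivatives at $0$, and their derivatives have the common Lipschitz constant $k=2Cq\omega(\tau)/\tau$. They therefore define a Fréchet differentiable $\widetilde F:X\to\ell_\infty(\Gamma)$ with $\operatorname{Lip}\widetilde F'\le k$ and $\|\widetilde F'-F'\|\le\epsilon/4$ on $U(0,\rho)$.

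The map $x\mapsto\widetilde F(\rho x)/\rho$ has derivative $\widetilde F'(\rho x)$, which is within $\epsilon/2$ of $F'(x)$ on $D$. Subtracting its affine part at $0$ gives the required $F_1$. ∎

For Hölder derivatives this construction is optimal. Let $\omega(t)=t^\theta$. Denote by $k^*(\epsilon)$ the infimum of the numbers $k$ such that every $F:D\to Y$ satisfying (5) admits a differentiable $F_1$ with $\operatorname{Lip}F_1'\le k$ and $\|F_1'-F'\|\le\epsilon$ on $U(0,1/2)$.

**Theorem 3.** *Assume (a), and let $0<\theta<1$, $3\le n\le\infty$ and $0<\epsilon\le1/200$. Then the ratio of $k^*(\epsilon)$ to the quantity (7) lies between two positive constants depending only on $\theta$. In particular, $k^*(\epsilon)$ is of exact order $\epsilon^{1-1/\theta^2}$ when $K$ is infinite.*

**Proof.** Here $C$ denotes constants depending only on $\theta$.

*Upper bound.* Since $p^{(j)}\ge2^jp$, we have $\Lambda_\infty(r,p)\le Cr^{1+\theta}p^{-\theta}$. The terms of the sum in (21) with $4^jq\ge\log_2n$ add up to at most $\tau^{1+\theta}\sum_j4^j2^{-4^j}$. Each other term is at most $C\tau^{1+\theta}q^{-\theta}2^{(1-\theta)j}$, and its index satisfies $2^j\le2/\tau$ and $4^jq<\log_2n$. Thus

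$$\Delta\le C\tau^{1+\theta}\Big(1+q^{-\theta}\min\big\{\tau^{-1},\,(q^{-1}\log_2n)^{1/2}\big\}^{1-\theta}\Big).$$

Choose

$$q=\Big\lceil\min\{\log_2n,\ \tau^{-(1+\theta)/\theta}\}^{(1-\theta)/(1+\theta)}\Big\rceil.$$

Then $\Delta\le C\tau^{1+\theta}$. Apply Theorem 1 with $\rho=1/2$ to each coordinate, as in the preceding proof. We obtain $\|F_1'-F'\|\le C\tau^\theta$ on $U(0,1/2)$ and $\operatorname{Lip}F_1'\le Cq\tau^{\theta-1}$. Taking $\tau=(\epsilon/C)^{1/\theta}$ gives the upper bound.

*Lower bound.* Define

$$\tau=(84\epsilon)^{1/\theta},\qquad N=\big\lfloor\min\{\log_2(n-1),\ (2\tau)^{-(1+\theta)/\theta}\}\big\rfloor,\qquad r=\tau N^{\theta/(1+\theta)}.$$

Then $N\ge1$ and $\tau\le r\le1/2$. Disjointly supported peak functions at $1+2^N$ points of $K$ span a copy of $\ell_\infty^{1+2^N}$ which is the range of a norm-one projection. Every line in $Y$ is also the range of such a projection. So it suffices to construct a real function on $\ell_\infty^{1+2^N}$.

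Write the points of this space as $(t,u)$, where $u=(u_\sigma)$ is indexed by $\sigma\in\{-1,1\}^N$. Put

$$s(u)=\frac1{2N}\log\Big(2^{-N}\sum_\sigma e^{2Nu_\sigma/r}\Big),\qquad f(t,u)=\tau^{1+\theta}\sin(t/\tau)\,\sin s(u).$$

Differentiation gives $\|s'\|\le1/r$ and $\|s''\|\le2N/r^2$.

A map bounded by $\alpha$ and with Lipschitz constant $\beta$ has $\theta$-Hölder constant at most $(2\alpha)^{1-\theta}\beta^\theta$. The derivative $\partial_tf$ is bounded by $\tau^\theta$ and is $2\tau^{\theta-1}$-Lipschitz, so its Hölder constant is at most $2$. The derivative $\partial_uf$ is bounded by $\tau^{1+\theta}/r$. Its Lipschitz constants in $t$ and in $u$ are at most $\tau^\theta/r$ and $3N\tau^{1+\theta}/r^2$, so its Hölder constants in these variables are at most $2$ and $3$. Hence $f/7$ satisfies (5).

Let $\xi_1,\dots,\xi_N$ be independent random signs, and put

$$M_j(\sigma)=\frac rN\sum_{i\le j}\xi_i\sigma_i.$$

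This martingale has increments of norm $r/N$, and $\max_\sigma M_N(\sigma)=r$. It follows that $1/2\le s(M_N)\le1$. Consider the linear functional

$$\mathcal L(w)=\mathbb E\big[w(\tau,M_N)-w(\tau,0)-w(0,M_N)+w(0,0)\big].$$

We have $\mathcal L(f)\ge\tau^{1+\theta}\sin(1)\sin(1/2)\ge\tau^{1+\theta}/3$.

Suppose that $\operatorname{Lip}f_1'\le k$ and $\|f_1'-f'/7\|\le\epsilon$ on $U(0,1/2)$. Taylor's formula along the martingale gives $|\mathcal L(f_1)|\le kr^2/N$. Taking differences in $t$ gives $|\mathcal L(f/7-f_1)|\le2\epsilon\tau=\tau^{1+\theta}/42$. Therefore

$$k\ge\frac{N\tau^{1+\theta}}{42r^2}=\frac1{42}\,\tau^{\theta-1}N^{(1-\theta)/(1+\theta)}.$$

This is the required lower bound. ∎

We return to iteration (2). When $F'$ is only Hölder continuous, the iteration map need not be Lipschitz on any neighbourhood of a solution, even for $X=Y=\mathbb R$. For the new splitting it is a contraction on a ball whose radius does not depend on the dimension.

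**Proposition.** *In the setting of Theorem 2, let $x^*\in D$ solve (1), and suppose that $F'(x^*)$ is invertible with $\|F'(x^*)^{-1}\|\le b$. Assume that $b(\epsilon_0+6\epsilon)<1$, and let $0<r\le\epsilon/k$ satisfy $U(x^*,r)\subset D$. Then*

$$\Phi(x)=x-F_1'(x)^{-1}(F(x)+G(x))$$

*maps $U(x^*,r)$ into itself, with Lipschitz constant at most $b(\epsilon_0+4\epsilon)/(1-2b\epsilon)<1$.*

**Proof.** On this ball $\|F_1'(x)-F'(x^*)\|\le2\epsilon$. So $F_1'(x)$ is invertible, and its inverse has norm at most $\beta=b/(1-2b\epsilon)$. For $x,y$ in the ball,

$$\begin{aligned}F_1'(x)(\Phi(x)-\Phi(y))={}&F_1'(x)(x-y)-F_1(x)+F_1(y)-G_1(x)+G_1(y)\\&+(F_1'(x)-F_1'(y))(y-\Phi(y)).\end{aligned}$$

Hence

$$\|\Phi(x)-\Phi(y)\|\le\beta\big(\epsilon_0+2\epsilon+k\|y-\Phi(y)\|\big)\|x-y\|.$$

Taking $y=x^*$ shows that $\Phi$ maps the ball into itself. Then $\|y-\Phi(y)\|\le2r$ for every $y$ in the ball, and the estimate follows. ∎

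**Remark 1.** Theorem 2 also holds for $Y=C(S)$, with $S$ compact Hausdorff, provided that $F_0(x)=F(x)-F'(0)x$ has relatively compact range. This is the usual situation for Urysohn equations in $C[0,1]$.

Indeed, given $\eta>0$, a partition of unity yields an operator $Py=\sum_{i=1}^m y(s_i)\lambda_i$ with $\|F_0-PF_0\|\le\eta$ on $D$. The derivative of $F_0-PF_0$ has modulus $2\omega$. For $0<t<1/2$ its norm is therefore at most $2\eta/t+2\omega(t)$ on $U(0,1-2t)$, and at most $2\eta/t+6\omega(t)$ on $D$. This can be made smaller than $\epsilon/2$. It remains to apply Theorem 2, with $\epsilon/2$, to the map $x\mapsto(F_0(x)(s_i))_i$ into $\ell_\infty^m$.

**Remark 2.** Theorem 2 does not pass to subspaces of $C(K)$. On $\ell_p$, $1<p<2$, the function $f(x)=\|x\|^p$ has a Hölder derivative, and it equals $1$ at the points $N^{-1/p}\sum_{i\le N}\pm e_i$. If $f_1'$ is $k$-Lipschitz, the mean of $f_1$ over these points differs from $f_1(0)$ by at most $kN^{1-2/p}$. Letting $N\to\infty$ shows that $\operatorname{Lip}(f-f_1)\ge1$ on the unit ball.

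**Remark 3.** The constant $k$ is large when $\epsilon$ is small, so we do not claim that the new splitting enlarges the set of starting points admitted by [2] or [13]. We also do not know whether condition (6), or the compactness assumption in Remark 1, can be dropped.
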